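\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Worst-Case Maximum Bias and Breakdown for Finite Markov Chains with Contaminated Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much contamination of the transition matrix can be tolerated when the parameter of a finite Markov chain is estimated from one trajectory. We take the worst case over models that have a bounded parameter set of bounded dimension, are Lipschitz in the parameter, are uniformly identifiable on average under the stationary law, and mix within $\tau$ steps. Each row receives a fraction $\epsilon\le 1/2$ of contamination, placed on transitions of model probability at least $a$, where $a\in[0,1/6]$ is fixed. Let $x$ be $\tau$ times the Kullback--Leibler divergence of Bernoulli$(a)$ from Bernoulli$(a+\epsilon(1-a))$. For the minimum density power divergence estimator (MDPDE) with fixed tuning parameter $\alpha\in[0,1]$, $\alpha+a>0$, the worst-case maximum bias is $\min\{1,\epsilon(a+\epsilon)^{(\alpha-1)/2}e^{x/2}\}$, up to a factor $\exp\{O(\sqrt{1+x})\}$. As $\tau\to\infty$, it reaches a fixed small level at $\epsilon\sim\{2a\log\tau/((1-a)\tau)\}^{1/2}$ if $a>0$, whatever $\alpha$, and at $\epsilon\sim(1+\alpha)\log\tau/\tau$ if $a=0$. The exponential growth of the bias is avoidable, since an estimator built from pairwise tests has asymptotic bias $O(\epsilon)$ uniformly in $\tau$. In finite samples, however, there is a barrier for all estimators. With $\tau^{1+\gamma}$ observations, $\gamma>0$ fixed, the minimax error passes from $o(1)$ to a constant at $x\sim\gamma\log\tau$.
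\end{abstract}

\section{Introduction}

A contaminated transition of a Markov chain does two kinds of damage. It distorts the frequencies in its own row, and it changes which rows are visited afterwards. The second effect is absent for independent data and does not appear in the influence function at the model. We show that it determines the worst-case robustness of parametric inference, and we find its exponential rate.

Let $X_0,\ldots,X_T$ be a trajectory of a stationary irreducible chain on a finite set $S$, with transition matrix $\Pi=(\pi_{ij})$ and stationary distribution $\mu$. It is modelled by a family $P(\theta)=(p_{ij}(\theta))$, $\theta\in\Theta$. For $\alpha\in[0,1]$ put
\begin{equation}\label{EQ:H}
H_\alpha(\theta)=\sum_i\mu_i\sum_j\varphi\big(\pi_{ij},p_{ij}(\theta)\big),
\qquad \varphi(g,f)=\int_f^g(g-u)u^{\alpha-1}\,du .
\end{equation}
The inner sum is the density power divergence of Basu et al.\ (1998), divided by $1+\alpha$. The MDPDE functional is a minimizer of $H_\alpha$ over $\Theta$. The estimator is obtained by replacing $\mu$ and $\Pi$ with their empirical versions, and at $\alpha=0$ it is the maximum likelihood estimator (MLE).

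Ghosh (2020) introduced this estimator for finite Markov chains. He measured its robustness by differentiating the functional along the matrices $(1-\epsilon)P(\theta)+\epsilon Q$. He observed that the resulting influence function is bounded for every $\alpha$, even for the MLE, and left the maxbias curve as an open problem. We keep his contamination scheme, in which the observed chain evolves according to the contaminated matrix.

For independent data, Roy et al.\ (2023) and Jana et al.\ (2025) give conditions under which the MDPDE stays away from the boundary of the parameter space for $\epsilon<\alpha/(1+\alpha)$. Minimax theory for contaminated independent samples is developed by Donoho and Liu (1988) and Chen et al.\ (2016). For Markov chains, robust tests go back to Birg\'e (1983). Sart (2014) bounds a Hellinger loss weighted by the visited states, and passes to a deterministic loss under assumptions on the stationary law and mixing of the observed chain. These are the properties that contamination of the transitions alters. Lecestre (2023) treats replaced observations, which do not feed back into the dynamics.

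The feedback itself has been studied outside parametric inference. Azar et al.\ (1996) introduced random walks in which a controller chooses the step with probability $\epsilon$. Stationary distributions are stable when $\epsilon$ is small compared with the inverse mixing time (Mitrophanov, 2005; see also Gaitonde and Mossel, 2025). Bounds at roughly the square root of that scale are given by Lin et al.\ (2023) for Gibbs samplers and by Zuckerman (2026) for reversible walks of bounded degree. The scales $1/\tau$ and $1/\sqrt\tau$ are thus known for stationary distributions. Breakdown of an estimator occurs beyond these scales, where the informative states have already become rare, and locating it requires the exact rate at which they do so.

In this paper we obtain that rate, without reversibility, and draw two conclusions for the class of models defined in Section 2.1. First, we determine the worst-case maxbias of the MDPDE up to a subexponential factor (Section 2). The tuning parameter affects only a polynomial prefactor. The lower bound comes from an affine one-parameter model, and the same mechanism operates within one of Ghosh's own examples (Section 3). Second, we determine how far any estimator can improve on the MDPDE (Section 4). Both results give breakdown points with exact leading constants. All proofs of theorems are in the Appendix.

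\section{Maximum Bias of the MDPDE}

\subsection{Models and Contamination Neighbourhoods}

Fix an integer $d\ge1$ and $\kappa\in(0,1/4]$. The letters $c,C$ denote positive constants depending only on $(d,\kappa)$, and may change from line to line. We compare rows by
$$
v_i(\theta,\theta')=\frac12\sum_j|p_{ij}(\theta)-p_{ij}(\theta')|,\qquad
\rho_i^2(\theta,\theta')=\frac12\sum_j\big(p_{ij}(\theta)-p_{ij}(\theta')\big)^2 .
$$
Here $v_i$ is the total variation distance, and $\rho_i\le v_i$. For an integer $\tau\ge3$, let $\mathcal M_\tau$ be the class of all models, on any finite state space, of the following kind. The set $\Theta\subset\mathbb R^d$ is compact with diameter at most one. Each $P(\theta)$ is irreducible, with stationary distribution $\pi(\theta)$. Finally, for all $\theta,\theta'\in\Theta$ and $i,j\in S$:
\begin{itemize}
\item[(B1)] $v_i(\theta,\theta')\le|\theta-\theta'|$;
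\item[(B2)] $\sum_i\pi_i(\theta)\rho_i^2(\theta,\theta')\ge\kappa^2|\theta-\theta'|^2$;
\item[(B3)] $(P(\theta)^\tau)_{ij}\ge\pi_j(\theta)/2$.
\end{itemize}
Assumption (B2) says that the uncontaminated chain spends a fixed proportion of its time in states that distinguish $\theta$ from $\theta'$. Assumption (B3) bounds the mixing time in separation distance. Scalar models are included by embedding $\Theta$ in a line.

For $\epsilon\in(0,1/2]$ and $a\in[0,1/6]$, define
$$
\mathcal N(\theta)=\big\{(1-\epsilon)P(\theta)+\epsilon Q:\ Q \mbox{ stochastic},\ q_{ij}=0\mbox{ whenever }p_{ij}(\theta)<a\big\}.
$$
With $a=0$ the contamination is unrestricted. With $a>0$ it uses only transitions that are plausible under the model. If all nonzero model probabilities are at least $a>0$, the restriction merely forbids impossible transitions. Every matrix in $\mathcal N(\theta)$ is irreducible.

Write $\kl(p,q)=p\log(p/q)+(1-p)\log\{(1-p)/(1-q)\}$. Our bounds are expressed through
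\begin{equation}\label{EQ:x}
D(\epsilon)=\kl\big(a,\,a+\epsilon(1-a)\big),\qquad x=\tau D(\epsilon),\qquad
\lambda=\epsilon(a+\epsilon)^{(\alpha-1)/2}.
\end{equation}
As $\epsilon\to0$, we have $D(\epsilon)\sim(1-a)\epsilon^2/(2a)$ if $a>0$, and $D(\epsilon)\sim\epsilon$ if $a=0$.

\subsection{Visits to Informative States}

Both of our upper bounds rest on a limit to how rare the contamination can make a set of states.

\begin{theorem}\label{THM:occ}
There is a constant $C_1\ge1$, depending only on $\kappa$, for which the following holds with
\begin{equation}\label{EQ:Gamma}
\Gamma=\exp\big\{x+C_1\sqrt{1+x}\big\}.
\end{equation}
Take a model in $\mathcal M_\tau$, a matrix $\Pi\in\mathcal N(\theta)$, and a set $A\subseteq S$ of $\pi(\theta)$-measure at least $\kappa^2/4$.
\begin{itemize}
\item[(i)] The stationary distribution of $\Pi$ satisfies $\mu(A)\ge1/\Gamma$.
\item[(ii)] Let $T\ge2\tau$, and let $N_A$ count the times $0\le n<T$ with $X_n\in A$. Under $\Pi$, from any initial state, $\mathbb P(N_A<T/\Gamma)\le\exp\{-T/(\tau\Gamma)\}$.
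\end{itemize}
\end{theorem}

The proof uses the change of measure familiar from Stein's lemma.

\subsection{The Worst-Case Maxbias Curve}

Let $B_\alpha(\epsilon)$ be the supremum of $|\theta^*-\theta|$ over models in $\mathcal M_\tau$, parameters $\theta\in\Theta$, matrices $\Pi\in\mathcal N(\theta)$ and minimizers $\theta^*$ of (\ref{EQ:H}).

\begin{theorem}\label{THM:bias}
Let $\tau\ge3$, $\epsilon\in(0,1/2]$, $a\in[0,1/6]$ and $\alpha\in[0,1]$, with $\alpha+a>0$. Then
\begin{equation}\label{EQ:main}
\min\Big\{\frac18,\ \frac{c\,\lambda e^{x/2}}{1+x}\Big\}\ \le\ B_\alpha(\epsilon)\ \le\
\min\Big\{1,\ \frac{\lambda\, e^{x/2+C\sqrt{1+x}}}{\sqrt{\alpha+a}}\Big\}.
\end{equation}
The lower bound is realized in a model that is affine in a scalar parameter, so that $H_\alpha$ is convex. For that model and its contamination, if $T\ge C(1+x)^2/\lambda^2$, the error of the MDPDE itself is at least the left side of (\ref{EQ:main}) with probability at least $3/4$.
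\end{theorem}

We exclude $\alpha=a=0$ because an impossible transition then makes the criterion infinite.

\begin{remark}[The role of dependence]\rm
Replace the weights $\mu_i$ in (\ref{EQ:H}) by the uncontaminated stationary probabilities, as in a regression with a fixed design. The same proof then bounds the bias by $4\lambda/(\kappa\sqrt{\alpha+a})$ for every $\tau$. The factor $e^{x/2}$ is therefore due entirely to the change in the visited states.
\end{remark}

\begin{remark}[Choice of the tuning parameter]\label{REM:tune}\rm
The proof also gives one model and one contamination for which the functionals with $\alpha\in[0,1]$ all have bias at least $\min\{1/8,\,c\epsilon e^{x/2}/(1+x)\}$. Choosing $\alpha$ as a function of $\Pi$ thus cannot remove the exponential factor.
\end{remark}

\section{Examples and Illustrations}

\subsection{Example 1: An Extremal Chain with Finite Memory}

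All our lower bounds use the following model. Let $a\in(0,1/6]$, $s\in[0,1]$, $\ell=\tau-1$ and $\Theta=[0,1/8]$. At each step the chain emits a symbol $Y_n\in\{\circ,\ast,+,-\}$. Put $U_n=I(Y_n=\circ)$, and take as the state
$$
X_n=(U_{n-\ell+1},\ldots,U_{n-1},Y_n).
$$
Let $A$ be the set of states with $U_{n-\ell+1}+\cdots+U_n\le a\ell$. From state $i$, the next symbol has probabilities
\begin{equation}\label{EQ:model}
p_\circ=a,\qquad p_\ast=a+s\theta,\qquad p_\pm=p_0-\frac{s\theta}2\pm\frac\theta2 I_A(i),\qquad\mbox{where } p_0=\frac12-a .
\end{equation}
Note that $p_0\ge1/3$ and $p_\pm\ge5/24$. Thus all nonzero transition probabilities are at least $a$, and the chain is irreducible.

This model belongs to $\mathcal M_\tau$. The ratio $v_i/|\theta-\theta'|$ equals $(1+s)/2$ on $A$ and $s$ elsewhere, which gives (B1). Whatever $X_0$ is, $U_1,U_2,\ldots$ are independent Bernoulli$(a)$ variables. The law of $Y_\tau$ given the past depends only on $U_1,\ldots,U_\ell$. Hence the law of $X_\tau$ does not depend on $X_0$, which gives (B3). Greenberg and Mohri (2014) proved that $\mathbb P\{\mathrm{Bin}(n,p)\ge np\}>1/4$ when $p>1/n$. With $n=\ell$ and $p=1-a$, this shows that $A$ has stationary probability above $1/4$. Since $\rho_i^2\ge|\theta-\theta'|^2/4$ on $A$, (B2) holds with $\kappa=1/4$.

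The signs carry strong information about $\theta$, but only on $A$. For small $s$, the symbol $\ast$ carries weak information everywhere. Our contamination spends most of its mass on $\circ$, which reduces the frequency of $A$ to order at most $e^{-x}$. It spends the rest on $\ast$. The MDPDE then relies on the weak information and magnifies the distortion in it.

\subsection{Example 2: A Random Walk with Binomial Steps}

Example 1 has $2^\tau$ states, but the mechanism also appears in small and familiar chains. Consider Example 2 of Ghosh (2020) on $K=2k+2$ states. The barriers are reflecting, and from an interior state $i$ the chain moves back, stays or moves forward with probabilities $(1-\theta_i)^2$, $2\theta_i(1-\theta_i)$ and $\theta_i^2$. Take the submodel $\theta_i=1/2+s_i\theta$, $|\theta|\le1/4$, where $s_i=1$ on the first $k$ interior states and $s_i=s\in(0,1]$ on the last $k$. This illustration does not use (B1)--(B3).

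At $\theta=0$ the interior states are equally likely. Ghosh's Theorem 2.3 then gives the sensitivity $(1+s)/\{2(1+s^2)\}<1$ for every $\alpha$, over contamination by possible transitions. The influence function therefore predicts a bias below $\epsilon$.

Now contaminate each interior row by a forward step, as in his simulation for the binomial walk. Let $F(u)$ be the inner sum of (\ref{EQ:H}) for an interior row with $\theta_i=1/2+u$. Then $F'(0)=-4^{1-\alpha}\epsilon\le-\epsilon$. For $|u|\le1/4$ the model probabilities are at least $1/16$, so $|F''(u)|\le M$ for an absolute constant $M\ge1$. Choose $s=2\epsilon/M$, and let $w_1,w_2$ be the contaminated stationary masses of the two groups of states. For all $|\theta|\le1/4$,
$$
H_\alpha'(\theta)=w_1F'(\theta)+w_2sF'(s\theta)\le\frac{Mw_1}{4}-\frac{\epsilon^2w_2}{M}.
$$
Detailed balance gives $w_2/w_1\ge(1+4\epsilon)^k$. At $\epsilon=(\log k)/k$ this bound is $k^{4-o(1)}$, so $H_\alpha'<0$ on the whole parameter space for large $k$.

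Hence, for every $\alpha\in[0,1]$, a contamination of $(\log k)/k$ drives the MDPDE functional from $0$ to the boundary point $1/4$. Yet the second row alone still determines $\theta$ to within $\epsilon$, through $\pi_{23}+\pi_{22}/2-1/2$.

\section{Limits for Arbitrary Estimators}

\subsection{An Estimator with Bias of Order $\epsilon$}

The examples suggest that two parameter values should be compared only on the rows that separate them well. We combine such comparisons by the selection rule of Birg\'e (2006). The tests are conditional versions of the Scheff\'e tests used by Chen et al.\ (2016), restricted to those rows.

Let $\Theta_T$ be a maximal $T^{-1/2}$-separated subset of $\Theta$. For distinct $\theta,\theta'\in\Theta_T$, put
$$
A(\theta,\theta')=\{i:\ v_i(\theta,\theta')\ge\kappa|\theta-\theta'|/2\},\qquad
e_{ij}=\tfrac12\,\mathrm{sign}\big(p_{ij}(\theta)-p_{ij}(\theta')\big),
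$$
$$
\xi(i,j)=I_{A(\theta,\theta')}(i)\Big[e_{ij}-\sum_k e_{ik}\frac{p_{ik}(\theta)+p_{ik}(\theta')}2\Big],\qquad
Z(\theta,\theta')=\sum_{n=0}^{T-1}\xi(X_n,X_{n+1}).
$$
Say that $\theta'$ beats $\theta$ if $Z(\theta,\theta')\le0$. Since $Z$ is antisymmetric, at least one member of each pair beats the other. Let $\Lambda(\theta)$ be the largest distance from $\theta$ to a point that beats it, or zero if there is none. Define $\widetilde\theta$ as a minimizer of $\Lambda$ over $\Theta_T$. This estimator uses the model and $\kappa$, but not $\epsilon$, $a$ or $\tau$.

\begin{theorem}\label{THM:upper}
Take a model in $\mathcal M_\tau$, a matrix $\Pi\in\mathcal N(\theta_0)$ and $\delta\in(0,1/4]$. Let $\Gamma$ be as in (\ref{EQ:Gamma}). If $T\ge C\tau\Gamma\log(T/\delta)$, then, with probability at least $1-\delta$,
$$
|\widetilde\theta-\theta_0|\le\frac{8\epsilon}\kappa+C\sqrt{\frac{\Gamma\log(\Gamma/\delta)}{T}} .
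$$
\end{theorem}

\begin{remark}[Efficiency]\rm
Fix a model in $\mathcal M_\tau$ in which the MLE is $\sqrt T$-consistent. Report the MLE if it lies within $T^{-1/3}$ of $\widetilde\theta$, and report $\widetilde\theta$ otherwise. Without contamination, Theorem \ref{THM:upper} with $a=0$ and $\epsilon=\delta=1/T$ shows that this rule returns the MLE with probability tending to one. Under contamination its error is at most $8\epsilon/\kappa+o_P(1)$. So this bias bound is compatible with full asymptotic efficiency at the model.
\end{remark}

\subsection{Minimax Lower Bounds}

For a given model, take the infimum of the radii $r$ for which some estimator satisfies $\mathbb P(|\widehat\theta-\theta|>r)\le1/4$ for all $\theta\in\Theta$ and $\Pi\in\mathcal N(\theta)$. The estimator may know $\epsilon$ and $a$. Let $R_T(\epsilon)$ be the supremum of this quantity over $\mathcal M_\tau$.

\begin{theorem}\label{THM:lower}
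Let $\tau\ge3$, $\epsilon\in(0,1/2]$, $a\in[0,1/6]$ and $T\ge1$.
\begin{itemize}
\item[(i)] We have $R_T(\epsilon)\ge\epsilon/8$ and $R_T(\epsilon)\ge\min\{1/16,\ e^{x/2}/(8\sqrt T)\}$.
\item[(ii)] If $1+T/\tau<e^x/\{4(1+x)\}$, then $R_T(\epsilon)\ge1/16$.
\end{itemize}
\end{theorem}

Thus about $\tau e^x$ observations are necessary and sufficient, up to factors $\exp\{O(\sqrt{1+x})\}$ and $\log T$. Once $T\ge C\tau\Gamma\log(4T)$, the minimax error is of order $\epsilon+T^{-1/2}\exp\{x/2+O(\sqrt{1+x})\}$. The factor $e^{x/2}$ can be removed from the bias, but not from the stochastic error.

\begin{remark}[An abrupt transition]\rm
Fix $a>0$ and let $T\ge C\tau\Gamma\log(4T)$. The stochastic term of Theorem \ref{THM:upper}, with $\delta=1/4$, is then $O(\tau^{-1/2})$. If $x\ge1$, it is $O(\epsilon)$, because $1/\tau\le D(\epsilon)\le\epsilon^2/a$ by (\ref{EQ:Dprime}) below. If $x\le1$, it is $O(T^{-1/2})$. Hence $R_T(\epsilon)$ has the order $\epsilon+T^{-1/2}$ familiar from independent data throughout this range, although it is bounded away from zero in the range of Theorem \ref{THM:lower}(ii).
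\end{remark}

\subsection{Breakdown Points}

Since $\Theta$ is bounded, we define breakdown as the contamination level at which the worst-case error reaches a fixed value $b_0\in(0,1/16]$:
$$
\epsilon_\alpha=\inf\{\epsilon: B_\alpha(\epsilon)\ge b_0\},\qquad
\epsilon_{\rm opt}=\inf\{\epsilon: R_T(\epsilon)\ge b_0\}.
$$
The first refers to the MDPDE functional, and so to an infinite sample. The second refers to the best estimator at sample size $T$.

\begin{corollary}\label{COR:bp}
Fix $a\in[0,1/6]$, $\alpha\in[0,1]$ and $\gamma>0$, with $\alpha+a>0$. Let $\tau\to\infty$ and $T=\tau^{1+\gamma+o(1)}$. If $a>0$, then
$$
\epsilon_\alpha\sim\sqrt{\frac{2a}{1-a}\,\frac{\log\tau}{\tau}},\qquad
\epsilon_{\rm opt}\sim\sqrt{\frac{2a}{1-a}\,\frac{\log(T/\tau)}{\tau}} .
$$
If $a=0$, then
$$
\epsilon_\alpha\sim(1+\alpha)\frac{\log\tau}\tau,\qquad \epsilon_{\rm opt}\sim\frac{\log(T/\tau)}{\tau}.
$$
\end{corollary}

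The leading terms do not depend on $d$, $\kappa$ or $b_0$. When $a>0$, no tuning parameter improves on the MLE to first order. When $a=0$, varying $\alpha$ over $(0,1]$ changes the leading term by less than a factor of two.

The gap between the MDPDE and the optimum appears at polynomial sample sizes. Let $a>0$ and $1<\gamma'<\gamma$, and choose $\epsilon$ so that $x=\gamma'\log\tau$. For large $\tau$, Theorem \ref{THM:bias} gives a model in which the MDPDE has error $1/8$ with probability at least $3/4$. By Theorem \ref{THM:upper}, $\widetilde\theta$ has error $O(\sqrt{\log\tau/\tau})$, with probability tending to one, uniformly over $\mathcal M_\tau$.

\section{Concluding Remarks}

The quantity $x=\tau D(\epsilon)$ governs both the worst-case bias of the MDPDE and the sample size that any robust estimator needs. Example 2 shows that a small sensitivity does not by itself protect against this effect.

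Our results are worst-case statements over $\mathcal M_\tau$. They do not give the exact maxbias curve of an individual model, and the slope $s$ in the examples is chosen according to $\epsilon$. The bounds in (\ref{EQ:main}) leave a factor $\exp\{O(\sqrt{1+x})\}$ undetermined. We have not found the sharp constants for reversible chains or for a prescribed number of states. Finally, $\widetilde\theta$ uses $O(T^d)$ comparisons, so a cheaper estimator with the same guarantee would be useful.

\appendix
\section{Technical Derivations and Proofs}

Write $D=D(\epsilon)$ and $\bar a=a+\epsilon(1-a)$. We have $D\le-\log(1-\epsilon)\le\log2$. The function $D(\cdot)$ is convex, vanishes at zero, and has derivative
\begin{equation}\label{EQ:Dprime}
D'(u)=\frac{(1-a)u}{(1-u)\{a+u(1-a)\}}.
\end{equation}
Integration gives $D\ge(1-a)\epsilon^2/(2\bar a)$, and hence $\epsilon D'(\epsilon)\le4D$.

\subsection{Proof of Theorem \ref{THM:occ}}

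Write $P=P(\theta)$, and put $L_{ij}=\log(p_{ij}/\pi_{ij})$ when $p_{ij}>0$. We first show that, for every $i$,
\begin{equation}\label{EQ:mom}
\sum_jp_{ij}L_{ij}\le D,\qquad \sum_jp_{ij}L_{ij}^2\le4D .
\end{equation}
The first sum is convex in the $i$-th row of $Q$. It is therefore largest when that row is a point mass, at a transition of some probability $p\ge a$. Its value is then $\kl(p,p+\epsilon(1-p))$. Changing a $0$ into a $1$ with probability $(p-a)/(1-a)$ maps Bernoulli$(a)$ to Bernoulli$(p)$, and Bernoulli$(\bar a)$ to Bernoulli$(p+\epsilon(1-p))$. The data processing inequality gives the first bound. For the second, note that $L_{ij}\le\log2$, and that $z^2\le4(e^{-z}-1+z)$ for $z\le\log2$. Since $\sum_jp_{ij}e^{-L_{ij}}\le1$, the second bound follows from the first.

Put $\beta=\kappa^2/8$, $m=\lceil\tau/(1+x)\rceil$ and $n_1=\tau+m-1$. Then $n_1<2\tau$ and $n_1D\le1+x$. Let $G$ be the event that at least $\beta m/2$ of the $m$ states $X_\tau,\ldots,X_{n_1}$ lie in $A$.

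Fix any initial state. By (B3), $\mathbb P_P(X_n\in A)\ge\beta$ for all $n\ge\tau$. The count defining $G$ has mean at least $\beta m$ and is at most $m$, so $\mathbb P_P(G)\ge\beta/2$. Let $L=\sum_{n<n_1}L_{X_nX_{n+1}}$. By (\ref{EQ:mom}), under $P$ the variable $L$ is at most $1+x$ plus a centred martingale of variance at most $4(1+x)$. Chebyshev's inequality gives
$$
\mathbb P_P\big(L>1+x+4\sqrt{(1+x)/\beta}\big)\le\beta/4 .
$$
Consequently,
$$
\mathbb P_\Pi(G)\ge\mathbb E_P\big[e^{-L}I_G\big]\ge\zeta,\qquad
\zeta:=\frac\beta4\exp\big\{-1-x-4\sqrt{(1+x)/\beta}\big\}.
$$
Choose $C_1$ so that $\Gamma\ge32(1+x)/(\beta\zeta)$ for all $x\ge0$.

Starting the chain from $\mu$ gives $m\mu(A)\ge\zeta\beta m/2$, which proves (i).

For (ii), take $k=\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ consecutive blocks of length $2\tau$. In each block, the shifted event $G$ has conditional probability at least $\zeta$ given the past. The number of blocks in which it occurs thus stochastically dominates $\mathrm{Bin}(k,\zeta)$. By the Chernoff bound, this number is at least $k\zeta/2$, except with probability at most $e^{-k\zeta/8}\le e^{-T/(\tau\Gamma)}$. In that case
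$$
N_A\ge\frac{k\zeta\beta m}{4}\ge\frac{T\zeta\beta}{16(1+x)}\ge\frac T\Gamma. \eqno\square
$$

\subsection{Proof of Theorem \ref{THM:bias}: The Upper Bound}

Let $\Pi\in\mathcal N(\theta)$. Since $\varphi(g,f)$ is convex in $g$, the $i$-th inner sum in $H_\alpha(\theta)$ is largest when the $i$-th row of $Q$ is a point mass. The cell receiving that mass has model probability at least $a$, and so contributes at most
$$
\Delta=\int_0^\epsilon(\epsilon-u)(a+u)^{\alpha-1}\,du .
$$
Any other cell, of model probability $p$, contributes $\varphi((1-\epsilon)p,p)\le\epsilon^2p$.

For $0\le u\le\epsilon$ we have $a+u\ge(a+\epsilon)u/\epsilon$ and $a+u\ge a(a+\epsilon)$. The first inequality gives $\Delta\le\lambda^2/\alpha$ if $\alpha>0$. The second gives $\Delta\le\lambda^2/a$ if $a>0$. Also $\epsilon\le\lambda$. Hence
$$
H_\alpha(\theta)\le\Delta+\epsilon^2\le\frac{4\lambda^2}{\alpha+a},
$$
and the same bound holds at any minimizer $\theta^*$. Since $\varphi(g,f)\ge(g-f)^2/2$ on $[0,1]^2$, the triangle inequality yields
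\begin{equation}\label{EQ:fit}
\sum_i\mu_i\rho_i^2(\theta,\theta^*)\le\frac{16\lambda^2}{\alpha+a}.
\end{equation}

Suppose $r=|\theta^*-\theta|>0$, and put $A=\{i:\rho_i(\theta,\theta^*)\ge\kappa r/2\}$. By (B1) and (B2), $A$ has $\pi(\theta)$-measure at least $3\kappa^2/4$. By Theorem \ref{THM:occ}(i), the left side of (\ref{EQ:fit}) is at least $\kappa^2r^2/(4\Gamma)$. Therefore $r\le8\kappa^{-1}\lambda\sqrt{\Gamma/(\alpha+a)}$. Also $r\le1$, which completes the upper bound. \hfill$\square$

\subsection{Proof of Theorem \ref{THM:bias}: The Lower Bound}

Assume first that $a>0$. We use Example 1 with true parameter $\theta=0$. Put
$$
\eta=\frac1{5(1+x)},\quad \bar w=\min\{1,e^{2-x}\},\quad
b=\min\Big\{\frac18,\frac{\eta\lambda}{400\sqrt{\bar w}}\Big\},\quad s=\frac{\eta\epsilon}{400\,b}.
$$
Since $\lambda\ge\epsilon$, we have $s\le1$. Moreover, $b$ is at least the left side of (\ref{EQ:main}) for a suitable absolute $c$. Let $Q$ emit $\ast$ with probability $\eta$ and $\circ$ otherwise. The resulting $\Pi$ belongs to $\mathcal N(0)$.

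\medskip\noindent\emph{The weight of $A$.}
Under $\Pi$, the $U_n$ are independent Bernoulli$(a+\epsilon'(1-a))$ variables, where $\epsilon'=\epsilon\{1-\eta/(1-a)\}$. Convexity and $\epsilon D'(\epsilon)\le4D$ give $D(\epsilon')\ge(1-5\eta)D$. Thus $\ell D(\epsilon')\ge x-5\eta x-\log2\ge x-2$. By the Chernoff bound, $w:=\mu(A)\le\bar w$. In particular,
\begin{equation}\label{EQ:wb}
wb^2\le(\eta\lambda/400)^2 .
\end{equation}

\noindent\emph{The functional.}
We have $\partial_f\varphi(g,f)=(f-g)f^{\alpha-1}$ and
$$
\partial_f^2\varphi(g,f)=\alpha f^{\alpha-1}+(1-\alpha)gf^{\alpha-2}\ge0 .
$$
The model is affine, so $H_\alpha$ and its empirical version are convex. It suffices to show that their derivatives at $\theta=b$ are negative, since every minimizer is then at least $b$.

Put $u=sb=\eta\epsilon/400$, $f=a+u$ and $\omega(z)=\{z-(1-\epsilon)p_0\}z^{\alpha-1}$. At $\theta=b$, the derivative of the $i$-th inner sum in (\ref{EQ:H}) is
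$$
J_i=s(u+\epsilon a-\eta\epsilon)f^{\alpha-1}-\frac s2\{\omega(p_+)+\omega(p_-)\}+\frac{I_A(i)}2\{\omega(p_+)-\omega(p_-)\}.
$$
On $[5/24,1]$ we have $0\le\omega'\le12$. Also $\omega(p_0)=\epsilon p_0^\alpha\ge\epsilon a^\alpha\ge\epsilon af^{\alpha-1}$. It follows that
$$
\omega(p_\pm)\ge\epsilon af^{\alpha-1}-6\{u+bI_A(i)\},\qquad \omega(p_+)-\omega(p_-)\le12b .
$$
Using $s\le1$ and $f^{\alpha-1}\ge1$, we obtain
\begin{equation}\label{EQ:J}
J_i\le s(7u-\eta\epsilon)f^{\alpha-1}+12bI_A(i)\le-\sigma+12bI_A(i),\qquad
\sigma:=\frac{s\eta\epsilon f^{\alpha-1}}2 .
\end{equation}
Since $f\le a+\epsilon$, we have $\sigma\ge\eta^2\lambda^2/(800b)$. By (\ref{EQ:wb}), $wb\le\sigma/200$. Hence $H_\alpha'(b)\le-\sigma+12wb<0$.

To obtain Remark \ref{REM:tune}, take the values of $b$ and $s$ that correspond to $\alpha=1$. Inequality (\ref{EQ:J}) holds for every $\alpha\in[0,1]$, and $\sigma$ is smallest at $\alpha=1$. So $H'_\alpha(b)<0$ for all these $\alpha$.

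\medskip\noindent\emph{The estimator.}
The derivative of the empirical criterion at $b$ is $T^{-1}\sum_{n<T}\psi(X_n,X_{n+1})$, where
$$
\psi(i,j)=\sum_kp_{ik}^\alpha p_{ik}'-p_{ij}^{\alpha-1}p_{ij}' .
$$
The sum runs over possible transitions, and all terms are evaluated at $\theta=b$. Given $X_n=i$, the $n$-th summand has mean $J_i$. The symbol $\ast$ has contaminated probability at most $a+\epsilon$, and $p_\pm\ge1/5$. So the conditional variance is at most
$$
(a+\epsilon)s^2f^{2\alpha-2}+13s^2+13I_A(i).
$$
After averaging over $\mu$, these three terms are at most $4$, $52$ and $52$ times $\sigma^2/(\eta\lambda)^2$. The first bound uses $\lambda^2\le\epsilon^2/(a+\epsilon)$, the second uses $\lambda^2\le\epsilon^2f^{2\alpha-2}$, and the third uses (\ref{EQ:wb}) with the lower bound on $\sigma$.

By (\ref{EQ:J}), the empirical derivative is at most $-\sigma+12bN_A/T+M_T$, where $M_T$ is an average of martingale differences with $\mathbb EM_T^2\le108\sigma^2/(T\eta^2\lambda^2)$. Markov's and Chebyshev's inequalities give
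$$
\mathbb P(12bN_A/T\ge\sigma/2)\le\frac{24wb}{\sigma}\le0.12,\qquad
\mathbb P(M_T\ge\sigma/2)\le\frac{432}{T\eta^2\lambda^2}.
$$
If $T\ge3456/(\eta\lambda)^2$, the derivative is therefore negative with probability at least $3/4$.

Finally, let $a=0$. Apply the construction with a small $a'>0$ in place of $a$. Its contamination is admissible for $a=0$, and the quantities $x$ and $\lambda$ converge to their values at $a=0$ as $a'\downarrow0$. The assertions follow after adjusting $c$ and $C$. \hfill$\square$

\subsection{Proof of Theorem \ref{THM:upper}}

Put $h=T^{-1/2}$, and choose $\theta_1\in\Theta_T$ within $h$ of $\theta_0$. For a number $z\ge1$ to be fixed below, let
$$
r_*=z\sqrt{\Gamma/T},\qquad r_0=\max\{8(\epsilon+h)/\kappa,\ r_*\}.
$$
Take $\theta'\in\Theta_T$ with $r=|\theta'-\theta_1|>r_0$, and write $A=A(\theta_1,\theta')$ and $Z=Z(\theta_1,\theta')$.

By (B1), (B2) and the triangle inequality, the function $i\mapsto v_i(\theta_1,\theta')$ has $L^2(\pi(\theta_0))$ norm at least $\kappa(r-h)-h\ge3\kappa r/4$. It is at most $r$ everywhere, and below $\kappa r/2$ outside $A$. Hence $A$ has $\pi(\theta_0)$-measure at least $5\kappa^2/16$, and Theorem \ref{THM:occ}(ii) applies.

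For $i\in A$, the function $\xi(i,\cdot)$ takes values in an interval of length one. Its mean under the $i$-th row of $P(\theta_1)$ is $v_i(\theta_1,\theta')/2\ge\kappa r/4$. The $i$-th row of $\Pi$ is within total variation distance $\epsilon+h$ of that row. So the mean under $\Pi$ is at least $\nu:=\kappa r/8$. Applying Hoeffding's lemma at each step gives $\mathbb E\exp(-4\nu Z+2\nu^2N_A)\le1$. Splitting according to whether $N_A\ge T/\Gamma$, we get
\begin{equation}\label{EQ:pair}
\mathbb P(\theta'\mbox{ beats }\theta_1)\le\exp\Big(-\frac T{\tau\Gamma}\Big)+\exp\Big(-\frac{\kappa^2r^2T}{32\Gamma}\Big).
\end{equation}

A ball of radius $R\ge h$ contains at most $(3R/h)^d$ points of $\Theta_T$. We sum (\ref{EQ:pair}) over $\theta'$, using the shells $2^kr_*<r\le2^{k+1}r_*$ for the second term. This gives
$$
\mathbb P\{\Lambda(\theta_1)>r_0\}\le(3\sqrt T)^de^{-T/(\tau\Gamma)}+\sum_{k\ge0}\big(6\cdot2^kz\sqrt\Gamma\big)^de^{-\kappa^24^kz^2/32}.
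$$
The first term is at most $\delta/2$ by the assumption on $T$. The second is at most $\delta/2$ for $z=C\sqrt{\log(\Gamma/\delta)}$ with $C$ large enough.

If $\widetilde\theta\ne\theta_1$, one of these points beats the other. Thus $|\widetilde\theta-\theta_1|\le\max\{\Lambda(\widetilde\theta),\Lambda(\theta_1)\}=\Lambda(\theta_1)$. With probability at least $1-\delta$ we conclude that $|\widetilde\theta-\theta_0|\le r_0+h$, which is the stated bound. \hfill$\square$

\subsection{Proof of Theorem \ref{THM:lower}}

We use Le Cam's two-point argument. Suppose that admissible contaminations of $\theta$ and $\theta'$ give trajectory laws at total variation distance less than $1/2$. Two disjoint events cannot have probability at least $3/4$ under the first and second law respectively. Hence $R_T(\epsilon)\ge|\theta-\theta'|/2$.

We use Example 1 with $s=0$ and assume $a>0$. The case $a=0$ follows by approximation as in Section A.3, the inequality in (ii) being strict.

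First compare $\theta=0$ with $\theta'=\epsilon/4$. On $A$, let the contamination of $\theta$ emit $+$, and that of $\theta'$ emit $-$, each with probability $(1-\epsilon)/8$. In all remaining cases let both emit $\circ$. By (\ref{EQ:model}) the two contaminated matrices coincide. Thus $R_T(\epsilon)\ge\epsilon/8$.

For the other bounds, compare $\theta=0$ with $\theta'=t\le1/8$, and let both contaminations always emit $\circ$. Extend the stationary chains to negative times. Under both laws the $U_n$ are independent Bernoulli$(\bar a)$ variables. The observed trajectory is a function of $(U_n)_{n<0}$ and $Y_0,\ldots,Y_T$. The conditional laws of $Y_n$ differ only when $X_{n-1}\in A$, an event determined by the $U$'s. Put $y=\ell D$, so that $x-\log2\le y\le x$.

By the Chernoff bound, $\mu(A)\le e^{-y}\le2e^{-x}$. On $A$, the chi-square divergence of the second contaminated row from the first is $(1-\epsilon)t^2/(2p_0)\le3t^2/2$. By the chain rule, the Kullback--Leibler divergence between the trajectory laws is at most $3(T+1)e^{-x}t^2\le6Te^{-x}t^2$. For $t=\min\{1/8,e^{x/2}/(4\sqrt T)\}$, this is at most $3/8$. Pinsker's inequality bounds the total variation distance by $\sqrt{3/16}<1/2$, which completes (i).

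For (ii), take $t=1/8$. The two chains can be coupled to agree unless one of $X_{-1},\ldots,X_{T-1}$ lies in $A$. To bound this probability, put
$$
W_n=U_n\log\frac a{\bar a}+(1-U_n)\log\frac{1-a}{1-\bar a}.
$$
These variables are independent, and $\mathbb Ee^{W_n}=1$. If $X_n\in A$, then $W_{n-\ell+1}+\cdots+W_n\ge y$. For each of the $\tau$ times $n=k,\ldots,k+\ell$, this sum is at most $M_1+M_2$, where
$$
M_1=\max_{0\le j\le\ell}\sum_{l=1}^{j}W_{k+1-l},\qquad M_2=\max_{0\le j\le\ell}\sum_{l=1}^{j}W_{k+l}.
$$
The two maxima are independent. By the maximal inequality for nonnegative martingales, each is stochastically dominated by a standard exponential variable. Hence $\mathbb P(M_1+M_2\ge y)\le(1+y)e^{-y}\le2(1+x)e^{-x}$.

The times $-1,\ldots,T-1$ are covered by at most $1+T/\tau$ such groups. The total variation distance is therefore at most $2(1+T/\tau)(1+x)e^{-x}<1/2$. \hfill$\square$

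\subsection{Proof of Corollary \ref{COR:bp}}

The quantities $x$ and $\lambda$ increase with $\epsilon$. So an upper bound that tends to zero at one contamination level does so uniformly at all smaller levels. Fix $t>0$.

If $a>0$, take $\epsilon=\{2at\log\tau/((1-a)\tau)\}^{1/2}$. Then $x\sim t\log\tau$ and $\lambda=\tau^{-1/2+o(1)}$. Before truncation, both bounds in (\ref{EQ:main}) equal $\tau^{(t-1)/2+o(1)}$. Thus $B_\alpha(\epsilon)\to0$ for $t<1$, and $B_\alpha(\epsilon)\ge1/8$ eventually for $t>1$.

If $a=0$, take $\epsilon=t\log\tau/\tau$. Again $x\sim t\log\tau$, and now $\lambda=\tau^{-(1+\alpha)/2+o(1)}$. The same argument gives the threshold $t=1+\alpha$.

In both cases $\Gamma=\tau^{t+o(1)}$. If $t<\gamma$, Theorem \ref{THM:upper} applies with $\delta=1/4$ and gives $R_T(\epsilon)\to0$. If $t>\gamma$, Theorem \ref{THM:lower}(ii) gives $R_T(\epsilon)\ge1/16$ eventually. Since $\log(T/\tau)\sim\gamma\log\tau$, the corollary follows. \hfill$\square$

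\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Azar, Y., Broder, A. Z., Karlin, A. R., Linial, N. and Phillips, S. (1996). Biased random walks. \emph{Combinatorica}, 16, 1--18.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.
\item Birg\'e, L. (1983). Robust testing for independent non identically distributed variables and Markov chains. In \emph{Specifying Statistical Models}, Springer, 134--162.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann Inst H Poincar\'e Probab Stat}, 42, 273--325.
\item Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron J Stat}, 10, 3752--3774.
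\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann Stat}, 16, 552--586.
\item Gaitonde, J. and Mossel, E. (2025). On algorithmic robustness of corrupted Markov chains. arXiv:2507.15176.
\item Ghosh, A. (2020). Robust parametric inference for finite Markov chains. arXiv:2004.01249.
\item Greenberg, S. and Mohri, M. (2014). Tight lower bound on the probability of a binomial exceeding its expectation. \emph{Stat Prob Letters}, 86, 91--98.
\item Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.
\item Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.
\item Lin, N., Liu, Y. and Smith, A. (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.
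\item Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J Appl Probab}, 42, 1003--1014.
\item Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.
\item Sart, M. (2014). Estimation of the transition density of a Markov chain. \emph{Ann Inst H Poincar\'e Probab Stat}, 50, 1028--1068.
\item Zuckerman, D. (2026). Markov chain robustness. In \emph{Innovations in Theoretical Computer Science (ITCS 2026)}, LIPIcs, 362, Article 118.
\end{list}

\end{document}
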